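\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,fullpage,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\DIC}{\mathrm{DIC}}
\newcommand{\DLT}{\mathrm{DLT}}
\newcommand{\Hel}{\mathrm{Hel}}
\newcommand{\Ham}{\mathrm{Ham}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}

\title{Fast Rates and Lower Bounds for Learning Influence Functions\\
from Incomplete Observations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how many cascades are needed to learn the influence function of a
network with $n$ nodes and $m$ edges when each activation is recorded only
with probability $r$. He, Xu, Kempe and Liu proved that
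$\tilde O(n^3m/(\eps^2r^4))$ cascades suffice for proper PAC learning under the
Discrete-Time Independent Cascade (DIC) and Linear Threshold (DLT) models, if
the parameters stay away from $0$ and $1$. We remove this condition and reduce
the bound to $\tilde O(\min\{m/\eps,n/\eps^2\}+m/(nr\eps))$. For the DLT class
that they consider, we obtain a bound independent of the network size. We also
prove lower bounds for all learners. On sparse graphs, the sample complexity of
both models is $\tilde\Theta((n+1/r)/\eps)$. Over all graphs with $m$ edges,
that of the DIC model is $\tilde\Theta((m+\sqrt m/r)/\eps)$. A moment-matching
construction shows that the term $m/\eps$ is nearly optimal for the DIC model
at every density, provided that $\eps\le(n/m)^2$ and $r$ is at most some fixed
positive power of $n/m$.
\end{abstract}

\section{Introduction}

An infection, a rumor or a new product starts with a few individuals and
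travels along the links of a social network. The \emph{influence function} of
the network gives, for each set of initial adopters, the probability that each
individual is eventually reached. It is the input to tasks such as influence
maximization~\cite{KKT}, and in applications it has to be learned from records
of past cascades. Those records usually have gaps.

Narasimhan et al.~\cite{NPS} showed that influence functions of the
Discrete-Time Independent Cascade (DIC) model can be properly learned to
squared error $\eps$ from $\tilde O(n^3m/\eps^2)$ complete final active sets.
He et al.~\cite{HXKL} let each activation be recorded independently with
probability $r$. Their main theorems give the bound
$\tilde O(n^3m/(\eps^2r^4))$ for the DIC model and for the Discrete-Time Linear
Threshold (DLT) model. Both papers assume that the parameters lie in
$[\lambda,1-\lambda]$ for some $\lambda>0$. To our knowledge, these remain the
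best published bounds for proper learning in this setting.

We show that in both models, with no condition on the parameters,
\begin{equation}\label{eq:intro}
\tilde O\Big(\min\Big\{\frac m\eps,\frac n{\eps^2}\Big\}+\frac{m}{nr\eps}\Big)
\end{equation}
cascades suffice for proper learning. For $r=1$, this improves the bound
of~\cite{NPS} by a factor of at least $n^3/\eps$, up to logarithms. Missing data
contribute only an additive term, which is at most $m/\eps$ as long as
$r\ge1/n$. For the DLT class of He et al.\ with a fixed $\lambda$, we show that
$\tilde O(1/(r\eps)+1/\eps^2)$ cascades suffice, however large the network is.

We then prove lower bounds, which apply to improper learners as well. They
match~\eqref{eq:intro} up to logarithms on sparse graphs, for all $r$ and all
small $\eps$. For the DIC model, they also match at every density when $\eps$
is constant or $r$ is small, and they determine the best bound in terms of
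$m,\eps,r$ alone. One might hope that on dense graphs the many visible nodes
would allow $m/\eps$ to be replaced by $\mathrm{poly}(1/r)\cdot n/\eps$. Our
last result rules this out. Some gaps remain on dense graphs, and we describe
them in Section~\ref{sec:conclusion}.

Other work on learning from cascades has different goals or uses different
data. Du et al.~\cite{Du} learn influence functions improperly, as mixtures of
reachability features. He et al.~\cite{HXKL} extend this approach to missing
data with $\tilde O(\log C/(\eps^4r^2))$ cascades, where $C$ measures the
quality of a feature distribution and can be exponential in $n$. Zhang et
al.~\cite{ZCSZ} estimate edge parameters from independently chosen seeds and
the first step of each cascade. Wilinski and Lokhov~\cite{WL} fit partially
observed dynamics by message passing, and Spaeh et al.~\cite{SHEN} bound the
number of sampled live-edge graphs needed for influence maximization. The
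lower bounds in~\cite{NS,PH,HC} concern recovery of the graph. In ours, the
graph is known and only predictions are required.

\section{Preliminaries}

\subsection{Diffusion Models and Incomplete Observations}

\paragraph{Diffusion Models.}
Let $G=(V,E)$ be a known directed graph with $n$ nodes, $m\ge1$ edges, average
degree $d=m/n$ and maximum in-degree $d_{\max}$. The edges have unknown weights
$w_{uv}\in[0,1]$. Kempe et al.~\cite{KKT} showed that in both models, the final
active set $A$ for a seed set $S$ is distributed as the set of nodes reachable
from $S$ along the following random \emph{live} edges.
\begin{itemize}
\item \textbf{DIC model.} Each edge $(u,v)$ is live independently with
probability $w_{uv}$.
\item \textbf{DLT model} (uniformly random thresholds). Here
$\sum_uw_{uv}\le1$. Each node $v$ independently selects at most one incoming
edge to be live, and selects $(u,v)$ with probability $w_{uv}$.
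\end{itemize}
Let $R_v$ be the set of nodes with a live path to $v$, including $v$ itself.
The influence function is $F=(F_v)_{v\in V}$, where
$F_v(S)=\Pr[R_v\cap S\ne\emptyset]$.

For $0\le\lambda<1/2$, let $\DIC(\lambda)$ be the class of DIC influence
functions on $G$ with all weights in $[\lambda,1-\lambda]$. For
$\lambda,\kappa\ge0$, let $\DLT(\lambda,\kappa)$ be the class of DLT influence
functions with all weights at least $\lambda$ and $\sum_uw_{uv}\le1-\kappa$ for
all $v$. We assume that this class is nonempty, and call $\kappa$ the
\emph{slack}. He et al.\ consider $\DIC(\lambda)$ and $\DLT(\lambda,\lambda)$
with $\lambda>0$. (Their other DLT constraints follow from these at each node
with an incoming edge.)

\paragraph{Incomplete Cascades.}
A seed set $S$ is drawn from an arbitrary unknown distribution $\mathcal P$.
The learner sees $(S,\tilde A)$, where $\tilde A$ consists of $S$ and of each
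node of $A\setminus S$ independently with probability $r$. The \emph{retention
rate} $r\in(0,1]$ is known. Activation times are not observed.

\subsection{Loss Function and Learning Goals}

The loss of $F$ is $\err[F]=\E\frac1n\sum_v(\one[v\in A]-F_v(S))^2$. If $F^*$
is the true influence function, then
\[
\err[F]-\err[F^*]=\|F-F^*\|^2,\qquad\text{where }
\|f\|^2:=\E_{S\sim\mathcal P}\frac1n\sum_vf_v(S)^2 .
\]
A class is \emph{PAC learnable with $M$ cascades} if some algorithm, given $M$
independent incomplete cascades, outputs $\hat F$ with
$\Pr[\|\hat F-F^*\|^2\ge\eps]\le\delta$, for every $\mathcal P$ and every $F^*$
in the class. The algorithm is \emph{proper} if $\hat F$ always lies in the
class. Throughout, $\eps,\delta\in(0,1/2]$ and $L=\ln(1/\delta)$. A tilde
hides logarithms of $n$, $1/\eps$ and $1/\delta$.

\section{Proper PAC Learning with Fast Rates}\label{sec:upper}

Our upper bounds are the following two theorems. They hold for every graph and
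every retention rate, and the implied constants are absolute.

\begin{theorem}\label{thm:dic}
For every $\lambda\in[0,1/2)$, the class $\DIC(\lambda)$ is properly PAC
learnable with
\begin{equation}\label{eq:main}
M=O\Big(\frac{\Gamma+L}{nr\eps}
+\min\Big\{\frac{\Gamma+L}{\eps},\frac{h+L}{\eps^2}\Big\}\Big)
\end{equation}
incomplete cascades, where $\Gamma=m\ln(1/\eps)$ and $h=n$.
\end{theorem}

\begin{theorem}\label{thm:dlt}
The class $\DLT(\lambda,\kappa)$ is properly PAC learnable with the number of
incomplete cascades in~\eqref{eq:main}, where now (reading $1/0$ as $\infty$)
\[
\Gamma=\min\Big\{m\ln\frac1\eps,\ \frac{n\ln(1+d)}\eps\Big\},\qquad
h=\min\Big\{n,\ \frac{\ln(1+d_{\max})}\kappa\Big\}.
\]
In particular, for $\kappa=\lambda>0$, it suffices to take
\[
M=O\Big(\frac{\lambda^{-1}\ln(1/\eps)+L}{r\eps}
+\frac{\lambda^{-1}\ln(1/\lambda)+L}{\eps^2}\Big).
\]
\end{theorem}

We describe the algorithm and the main ideas here. The full proofs are in
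Appendix~\ref{app:upper}.

Given cascades $(S_i,\tilde A_i)$, define the labels $y_{iv}=1$ for $v\in S_i$
and $y_{iv}=\one[v\in\tilde A_i]/r$ otherwise. Rescaling by $1/r$ is the usual
way to remove the bias of one-sided noise; compare~\cite{Nat,HXKL}. The
algorithm returns a minimizer $\hat F$ of
\[
\widehat\err[F]=\frac1{Mn}\sum_{i=1}^M\sum_{v\in V}(F_v(S_i)-y_{iv})^2
\]
over a finite subset $\cN$ of the class. Using a version of Maurey's sampling
argument~\cite{Pis}, we choose $\cN$ with $\ln|\cN|=O(\Gamma)$, independently
of $\mathcal P$.

The label noise has two sources, which we treat separately. The noise of the
diffusion can be perfectly correlated across nodes, but it does not depend on
$r$. The noise of the missing data has variance up to $1/r$, but given the
complete cascades it is independent across all $Mn$ labels. It therefore costs
only the first term of~\eqref{eq:main}.

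We bound the diffusion noise in two ways. The standard analysis of least
squares by Bernstein's inequality~\cite{GKKW} gives the term $\Gamma/\eps$.
Alternatively, $F_v$ is a mixture of the functions
$\one[R\cap S\ne\emptyset]$, as in~\cite{Du}. He et al.~\cite{HXKL} bound the
Rademacher complexity of such mixtures over a sampled set of features. We apply
their idea to all possible sets $R$, charging each its description length, and
obtain the term $h/\eps^2$. In the DLT model with slack, $R_v$ is a short path,
so its description is short as well.

\section{Lower Bounds on the Sample Complexity}\label{sec:lower}

Let $8\le n\le m\le n(n-1)$ and $d=m/n$. Let $M_\DIC$ be the least $M$ such
that, on every graph with $n$ nodes and at most $m$ edges, $\DIC(0)$ is PAC
learnable with $M$ cascades and $\delta=1/5$. The learner may be improper and
randomized. Define $M_\DLT$ and $M_{\rm slack}$ in the same way for
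$\DLT(0,0)$ and $\DLT(0,1/2)$.

\begin{theorem}\label{thm:lower}
There is an absolute constant $\eps_0>0$ such that for all $\eps\le\eps_0$ and
$r\in(0,1]$,
\begin{gather*}
M_\DIC=\Omega\Big(\frac d{r\eps}
+\frac n\eps\min\Big\{d,\frac1\eps,\frac1{\sqrt r}\Big\}\Big),\\
M_\DLT=\Omega\Big(\frac{\min\{d,1/\eps\}}{r\eps}+\frac n\eps\Big),\qquad
M_{\rm slack}=\Omega\Big(\frac{\min\{d,1/\eps\}}{r\eps}\Big).
\end{gather*}
\end{theorem}

\begin{theorem}\label{thm:hide}
For every $\gamma\in(0,1)$ there is $c_\gamma>0$ such that for all
$\eps\le\eps_0$ and $r\in(0,1]$,
\[
M_\DIC\ \ge\ c_\gamma\,\frac n\eps\,
\min\{d,\ \eps^{-1/2},\ r^{-1/\gamma}\}^{1-\gamma}.
\]
\end{theorem}

Table~\ref{tab:tight} lists regimes in which these bounds meet those of
Section~\ref{sec:upper}. Taking $n=m$ and $n=\Theta(\sqrt m)$ in
Theorem~\ref{thm:lower}, and using $n\ge\sqrt m$ in Theorem~\ref{thm:dic}, also
gives
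\[
\max_nM_\DIC=\tilde\Theta\Big(\frac m\eps+\frac{\sqrt m}{r\eps}\Big)
\qquad\text{for all $m\ge 8$, $r\in(0,1]$ and $\eps\le\eps_0$.}
\]
Moreover, no bound of the form $\tilde O(nd^a/(\eps r^C))$ holds for the DIC
model with constants $a<1$ and $C\ge0$. To see this, apply
Theorem~\ref{thm:hide} with $d=n-1$, $\eps=d^{-2}$, $r=d^{-\gamma}$ and
$\gamma(1+C)<1-a$.

\begin{table}[ht]
\centering
\begin{tabular}{llll}
\toprule
Model & Regime & Sample complexity & Tight up to\\
\midrule
DIC, DLT & $d=O(1)$ & $(n+1/r)/\eps$ & $O(\ln(1/\eps))$\\
DIC & $\eps$ constant & $n+d/r$ & $O(1)$\\
DIC & $r\le\max\{1/n,d^{-2},\eps^2\}$ & $\min\{m/\eps,n/\eps^2\}+d/(r\eps)$
 & $O(\ln(1/\eps))$\\
DIC & $r\le d^{-\gamma}$, $\eps\le d^{-2}$ & $(m+d/r)/\eps$
 & $O_\gamma(d^\gamma\ln(1/\eps))$\\
DLT & $\eps$ constant & $n+1/r$ & logarithms\\
DLT & $r\le1/n$ & $\min\{d,1/\eps\}/(r\eps)$ & logarithms\\
DLT, slack $\frac12$ & $r\le d\eps$ & $\min\{d,1/\eps\}/(r\eps)$ & logarithms\\
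\bottomrule
\end{tabular}
\caption{Consequences of Theorems~\ref{thm:dic}--\ref{thm:hide} for
$\eps\le\eps_0$. The constant $\gamma>0$ can be arbitrarily small.}
\label{tab:tight}
\end{table}

Both theorems are proved by Assouad's method~\cite{Tsy}, using acyclic graphs;
see Appendices~\ref{app:lower} and~\ref{app:hide}. The terms proportional to
$1/r$ come from bipartite graphs. For the other terms, a constant fraction of
the nodes follow one hub $t$, so the learner must predict $t$ accurately. The
difficulty is to prevent the remaining nodes from revealing the parameters.

For Theorem~\ref{thm:hide}, we build a small network $H$ that feeds into $t$.
We perturb the edges from a source $u$ into $H$, and compensate by perturbing
the edge from $u$ to $t$. To first order, the two changes nearly cancel in the
joint law of any $k$ nodes, where $k$ is a large constant. Since the learner
rarely sees $k$ nodes of $H$ in one cascade, it can hardly detect the change.
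When $H$ is seeded, however, the edges into $H$ are irrelevant, and the change
on the direct edge affects $F_t$. With many sources and many copies of $H$,
each pair of a source and a copy hides one bit.

Nearly indistinguishable distributions under erasures also underlie the lower
bounds for lossy population recovery~\cite{PSW,DOS}. There, the distributions
can be chosen freely. Here they must be generated by a cascade, and every node
used to generate them is itself observable. We handle this with a recursion in
which each level conceals the level above it, using a much smaller perturbation.

\section{Model Extensions}\label{sec:ext}

\paragraph{Non-uniform Retention.}
Suppose that node $v$ has a known retention rate $r_v$. We rescale its labels
by $1/r_v$. The only properties of the missing data used in
Appendix~\ref{app:upper} are that, given the complete cascades, the label
errors are independent and centered, with absolute value and variance at most
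$1/r$. Theorems~\ref{thm:dic} and~\ref{thm:dlt} therefore hold with
$r=\min_vr_v$. Put $\bar r=\frac1n\sum_vr_v^{-2}$. Since
$1/r\le\sqrt{n\bar r}$, we obtain the bound
$\tilde O(\frac m\eps(1+\sqrt{\bar r/n}))$, in place of the bound
$\tilde O(\bar r^2n^3m/\eps^2)$ of~\cite{HXKL}.

\paragraph{Unknown Graphs.}
Because zero weights are allowed, we can apply our theorems to the complete
graph. Without knowledge of $E$, it thus suffices to have
$\tilde O(n/(r\eps)+n/\eps^2)$ cascades in the DIC model, and
$\tilde O((1/r+1/\kappa)/\eps^2)$ in the DLT model with slack $\kappa>0$.

\section{Conclusion and Future Work}\label{sec:conclusion}

We reduced the sample complexity of proper learning from
$\tilde O(n^3m/(\eps^2r^4))$ to~\eqref{eq:intro}, and showed that the new bounds
are optimal or nearly so in the regimes of Table~\ref{tab:tight}. On sparse
graphs, losing all but a $1/n$ fraction of the activations changes the
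worst-case sample complexity by at most a logarithmic factor.

We have not determined the sample complexity for all values of the four
parameters. Outside the listed regimes, our bounds can differ by a factor of up
to $\tilde O(\min\{d,1/\eps\})$, or $\tilde O(1/\eps)$ for the class with slack.
In particular, we do not know whether $\tilde O(n/\eps)$ cascades suffice on
dense graphs when $r=1$. Our results concern the number of cascades only: the
learner searches an exponentially large set, and, like the proper learner
of~\cite{HXKL}, comes with no guarantee of computational efficiency.

\appendix

\section{Proofs for Section~\ref{sec:upper}}\label{app:upper}

We treat both models together, with $\Gamma$ and $h$ as in the respective
theorem. We use Bernstein's inequality, the bounded differences inequality,
symmetrization and the contraction principle in their standard forms~\cite{BLM}.

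\subsection{Two Bounds on the Size of the Class}

\begin{lemma}[Rounding]\label{lem:net}
The class has a subset $\cN$ with $\ln|\cN|=O(\Gamma)$ such that, for every
$\mathcal P$ and every $F^*$ in the class, some $F^0\in\cN$ satisfies
$\|F^0-F^*\|^2\le\eps/8$.
\end{lemma}

\begin{proof}
The live edges are determined by independent choices, indexed by $j$. In the
DIC model, each edge makes a choice with two outcomes. In the DLT model, each
node $v$, of in-degree $d_v$, makes a choice with $d_v+1$ outcomes. In both
cases, the class is defined by a vector $\phi_j$ of lower bounds on the outcome
probabilities of each choice. The permitted laws of choice $j$ are thus exactly
$\phi_j+(1-\|\phi_j\|_1)z_j$, where $z_j$ is any probability vector. Write $F^z$
for the resulting influence function.

We can generate choice $j$ by drawing $Z_j\sim z_j$, and then drawing the
outcome from $\phi_j+(1-\|\phi_j\|_1)\one_{Z_j}$. Hence
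$F^z_v(S)=\E f_{v,S}(Z)$, where $Z$ has law $\prod_jz_j$, and $f_{v,S}$ takes
values in $[0,1]$ and does not depend on $z$.

Let $k=\lceil2/\eps\rceil$, and let $\cN$ consist of the functions $F^z$ for
which all entries of $z$ are multiples of $1/k$. Given $F^*=F^z$, draw
independent copies $Z^1,\dots,Z^k$ of $Z$, and let $z'_j$ be the empirical law
of $Z^1_j,\dots,Z^k_j$. Given $z'$, these sequences are independent across $j$,
and each is exchangeable. So each $Z^i$ has conditional law $\prod_jz'_j$, and
\[
F_v^{z'}(S)=\E\Big[\frac1k\sum_{i=1}^kf_{v,S}(Z^i)\ \Big|\ z'\Big].
\]
The average inside has mean $F_v^z(S)$ and variance at most $1/(4k)$. By
Jensen's inequality, $\E\|F^{z'}-F^z\|^2\le1/(4k)\le\eps/8$. Some realization
of $z'$ therefore gives $F^0$.

For the DIC model, $|\cN|\le(k+1)^m$. For the DLT model,
$|\cN|\le\prod_v\binom{d_v+k}k$. Each factor is at most both $(k+1)^{d_v}$ and
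$(1+d_v)^k$, and $\sum_v\ln(1+d_v)\le n\ln(1+d)$ by concavity.
\end{proof}

\begin{lemma}[Rademacher complexity]\label{lem:rad}
Fix $v$ and $S_1,\dots,S_M$, and let $\sigma_1,\dots,\sigma_M$ be independent
uniform signs. Then $\E\sup_F\sum_i\sigma_iF_v(S_i)\le\sqrt{2hM}$, where $F$
ranges over the class.
\end{lemma}

\begin{proof}
We first assign a length $\ell(R)$ to each possible value $R$ of $R_v$, so that
$\sum_Re^{-\ell(R)}\le1$ and $\E\ell(R_v)\le h$ for all permitted weights. If
$h=n$, take $\ell(R)=n\ln2$. Otherwise, we are in the DLT model with
$\kappa>0$. Then $R_v$ is found by following live edges backward from $v$,
until a node selects no edge or a node repeats. At most $d_{\max}^{j-1}$ sets
of size $j$ can arise. Each new node ends the path with probability at least
$\kappa$, so $\E|R_v|\le1/\kappa$. Thus $\ell(R)=|R|\ln(1+d_{\max})$ has both
properties.

Let $X(R)=\sum_i\sigma_i\one[R\cap S_i\ne\emptyset]$. For every $\beta>0$ and
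every $R$,
\[
\beta X(R)\le\ell(R)+\ln\sum_{R'}e^{\beta X(R')-\ell(R')}.
\]
Average over the law of $R_v$, take the supremum over $F$, and then take the
expectation over the signs. Since $\E e^{\beta X(R')}\le e^{\beta^2M/2}$,
Jensen's inequality bounds the quantity in the lemma by $h/\beta+\beta M/2$.
Take $\beta=\sqrt{2h/M}$.
\end{proof}

\subsection{Proof of Theorems~\ref{thm:dic} and~\ref{thm:dlt}}

Let $a_{iv}$ indicate that $v$ is active in the $i$th complete cascade. For
$F\in\cN$, put $D=\|F-F^*\|^2$, $\Delta_{iv}=F_v(S_i)-F^*_v(S_i)$, and
\[
Q=\frac1{Mn}\sum_{i,v}\Delta_{iv}^2,\quad
U=\frac1{Mn}\sum_{i,v}\Delta_{iv}(a_{iv}-F_v^*(S_i)),\quad
W=\frac1{Mn}\sum_{i,v}\Delta_{iv}(y_{iv}-a_{iv}).
\]
Expanding the squares gives $\widehat\err[F]-\widehat\err[F^*]=Q-2U-2W$.

\paragraph{Missing Data.}
Condition on the complete cascades. The variables $y_{iv}-a_{iv}$ are then
independent and centered, with absolute value and variance at most $1/r$.
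Since $e^x\le1+x+x^2$ for $|x|\le1$,
\[
\E\exp\Big(\pm\frac r8MnW\Big)\le\exp\Big(\frac r{64}MnQ\Big).
\]
Hence $\Pr[|W|>Q/8+\xi]\le2e^{-rMn\xi/8}$. By a union bound, with probability
at least $1-\delta/2$, all $F\in\cN$ satisfy
\begin{equation}\label{eq:W}
|W|\le\frac Q8+\xi_1,\qquad\xi_1=O\Big(\frac{\Gamma+L}{nrM}\Big).
\end{equation}

\paragraph{Diffusion Noise.}
For $c\in\{3/4,5/4\}$, let $T_c=cQ-2U$. We claim that with probability at least
$1-\delta/2$, for both values of $c$ and all $F\in\cN$,
\begin{equation}\label{eq:T}
|T_c-cD|\le\frac D4+\xi_2,\qquad
\xi_2=O\Big(\min\Big\{\frac{\Gamma+L}M,\sqrt{\frac{h+L}M}\Big\}\Big).
\end{equation}
The variable $T_c$ is an average of $M$ i.i.d.\ terms with mean $cD$. The $i$th
term has absolute value at most $\frac4n\sum_v|\Delta_{iv}|\le4$, so its second
moment is at most $16D$. Bernstein's inequality and a union bound give
\[
|T_c-cD|=O\Big(\sqrt{\frac{D(\Gamma+L)}M}+\frac{\Gamma+L}M\Big),
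\]
which implies~\eqref{eq:T} with the first term of the minimum.

For the second term, bound $\sup_F\pm(T_c-cD)$ by the average over $v$ of the
corresponding suprema for single nodes. For $a,f\in[0,1]$, the map
$x\mapsto c(x-f)^2-2(x-f)(a-f)$ is $5$-Lipschitz on $[0,1]$. Symmetrization,
contraction and Lemma~\ref{lem:rad} therefore give
$\E\sup_F\pm(T_c-cD)\le10\sqrt{2h/M}$. Replacing one cascade changes this
supremum by at most $8/M$. The bounded differences inequality now
proves~\eqref{eq:T}.

\paragraph{Combining the Bounds.}
When~\eqref{eq:W} and~\eqref{eq:T} hold, every $F\in\cN$ satisfies
\[
\frac D2-\xi_2-2\xi_1\le T_{3/4}-2\xi_1
\le\widehat\err[F]-\widehat\err[F^*]
\le T_{5/4}+2\xi_1\le\frac{3D}2+\xi_2+2\xi_1 .
\]
Since $\widehat\err[\hat F]\le\widehat\err[F^0]$, it follows that
\[
\|\hat F-F^*\|^2\le3\|F^0-F^*\|^2+8\xi_1+4\xi_2\le\frac{3\eps}8+8\xi_1+4\xi_2 .
\]
This is less than $\eps$ if the constant in~\eqref{eq:main} is large enough.
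The last statement of Theorem~\ref{thm:dlt} follows because
$\kappa=\lambda>0$ forces $1+d\le1+d_{\max}\le1/\lambda$. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

For distributions on a finite set, write
\[
\Hel^2(P,P')=\sum\big(\sqrt P-\sqrt{P'}\big)^2\le\sum\frac{(P-P')^2}{P+P'} .
\]
This quantity is subadditive over products and cannot increase when a fixed
random map is applied. The total variation distance is at most $\Hel$. We write
$\Ham$ for Hamming distance, and use the following form of Assouad's lemma.

\begin{lemma}\label{lem:assouad}
Consider instances indexed by $\sigma\in\{\pm1\}^J$, with a common graph and
seed distribution. Suppose that
$\|F^\sigma-F^{\sigma'}\|^2\ge\alpha\Ham(\sigma,\sigma')/J$ for all
$\sigma,\sigma'$, and that the laws of one incomplete cascade satisfy
$\Hel^2\le\beta$ whenever $\Ham(\sigma,\sigma')=1$. If $\alpha\ge20\eps$, then
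PAC learning with $\delta=1/5$ requires more than $1/(25\beta)$ cascades.
\end{lemma}

\begin{proof}
Suppose that $M\le1/(25\beta)$. The samples from neighboring instances are then
within total variation distance $1/5$. Draw $\sigma$ uniformly, and let
$F^{\hat\sigma}$ be an instance closest to the learner's output $\hat F$. Each
bit of $\hat\sigma$ is wrong with probability at least $2/5$. The fraction of
wrong bits is therefore at least $1/5$ with probability at least $1/4$. On this
event,
$\|\hat F-F^\sigma\|^2\ge\frac14\|F^{\hat\sigma}-F^\sigma\|^2\ge\alpha/20\ge\eps$.
\end{proof}

We apply the lemma to four families. In each, $p=\lfloor n/4\rfloor$,
$1\le K\le\lceil d/4\rceil$ and $0<\eta\le1/4$. These choices ensure
$pK+K+2p\le m$ and $2p+K+1\le n$, as well as $4p\le m$ and $3p+1\le n$, so all
four graphs fit. Unused nodes are isolated. We take $C$ to be a large absolute
constant, and then take $c$ and $\eps_0$ small enough that the values of $K$
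and $\eta$ below are in range.

\paragraph{Family 1: Bipartite DIC.}
Join each of $K$ sources $u_j$ to each of $p$ sinks $v_i$, with weight
$\frac12+\eta\sigma_{ij}$. The seed is one uniformly random source. Then
$\|F^\sigma-F^{\sigma'}\|^2=4\eta^2\Ham(\sigma,\sigma')/(nK)$, so
$\alpha=\Omega(\eta^2)$. The bit $\sigma_{ij}$ matters only when $u_j$ is the
seed. It then affects one independent observation, which has mean
$r(\frac12\pm\eta)$. Hence $\beta=O(r\eta^2/K)$. Taking $K=\lceil d/4\rceil$
and $\eta^2=C\eps$ gives $M_\DIC=\Omega(d/(r\eps))$.

\paragraph{Family 2: Bipartite DLT.}
Use the same graph with weights $(1+\eta\sigma_{ij})/(4K)$, which leave slack
at least $1/2$. Let $S$ be a uniformly random subset of the sources. The
difference $F^\sigma_{v_i}(S)-F^{\sigma'}_{v_i}(S)$ is a sum of independent
terms, and each differing bit $\sigma_{ij}$ adds $\eta^2/(16K^2)$ to its
variance. Thus $\alpha=\Omega(\eta^2/K)$.

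Given $S$, the sinks are observed independently, with probabilities that are
$\Theta(r|S|/K)$ and at most $1/2$. Flipping $\sigma_{ij}$ changes one of these
by $r\eta/(2K)$ if $u_j\in S$, and changes nothing otherwise. By symmetry,
$\E[\one[u_j\in S]/\max\{|S|,1\}]\le1/K$. Hence $\beta=O(r\eta^2/K^2)$. Take
$K=\lceil c\min\{d,1/\eps\}\rceil$ and $\eta^2=CK\eps$. This gives
$M_\DLT\ge M_{\rm slack}=\Omega(K/(r\eps))$.

\paragraph{Family 3: DIC with a Hub.}
There are sources $u_1,\dots,u_p$, middle nodes $x_1,\dots,x_K$, a hub $t$, and
$p$ sinks. The edge $(u_i,x_j)$ has weight $w_{ij}=\frac12+\eta\sigma_{ij}$,
and $(x_j,t)$ has weight $1/(2K)$. The edges from each source to $t$, and from
$t$ to each sink, have weight $1/2$. The seed set is
$\{u_i\}\cup\{x_j:j\in T\}$, where $i\in[p]$ and $T\subseteq[K]$ are independent
and uniform. Then
\[
1-F_t(S)=\frac12\Big(1-\frac1{2K}\Big)^{|T|}
\prod_{j\notin T}\Big(1-\frac{w_{ij}}{2K}\Big)\ \ge\ \frac14 .
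\]
For two instances and a fixed $i$, the logarithms of these quantities differ by
$\sum_{j\notin T}b_j$, where $|b_j|\ge\eta/K$ if
$\sigma_{ij}\ne\sigma'_{ij}$. This sum has variance $\frac14\sum_jb_j^2$. The
values of $F_t$ differ by at least a quarter of its absolute value, and each
sink has influence function $F_t/2$. Thus $\alpha=\Omega(\eta^2/K)$.

The bit $\sigma_{ij}$ matters only if $u_i\in S$ and $j\notin T$. Condition on
such an $S$ and on the states of the other middle nodes. Let $q\in[1/4,1/2]$ be
the probability that no active node other than $x_j$ has a live edge to $t$,
and write $w=w_{ij}$. It suffices to compare the laws of two indicators:
whether $x_j$ is observed, and whether $t$ is active.

Each of the two outcomes in which $x_j$ is observed has probability $w$ times a
fixed number that is at most $r$. They contribute $O(r\eta^2)$ to $\Hel^2$. The
other two outcomes have probabilities
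\[
q'=q\Big(1-wr-\frac{w(1-r)}{2K}\Big)\qquad\text{and}\qquad1-wr-q'.
\]
Both are at least $(1-w)/4\ge1/16$, and both have slope $O(r+1/K)$ in $w$.
Hence $\beta=O(\eta^2(r+K^{-2})/p)$. Take
$K=\lceil c\min\{d,1/\eps,r^{-1/2}\}\rceil$ and $\eta^2=CK\eps$. Then
$r=O(K^{-2})$, and $M_\DIC=\Omega(nK/\eps)$.

\paragraph{Family 4: DLT with a Hub.}
There are nodes $t_0,\dots,t_p$, nodes $u_1,\dots,u_p$, and $p$ sinks. The edges
$(u_i,t_{i-1})$ and $(t_i,t_{i-1})$ have weights $\frac12+\eta\sigma_i$ and
$\frac12-\eta\sigma_i$. The edges $(t_i,u_i)$, and the edges from $t_0$ to the
sinks, have weight $1$. The seed is a uniformly random $u_i$. With probability
$\frac12+\eta\sigma_i$, it activates all sinks and all $t_j,u_j$ with $j<i$.
Otherwise it activates nothing. So $\alpha=\Omega(\eta^2)$ and
$\beta=O(\eta^2/p)$. Taking $\eta^2=C\eps$ gives $M_\DLT=\Omega(n/\eps)$. \qed

\medskip
Family 1, and Family 3 with $K=1$, use only weights in $[1/4,3/4]$. The bound
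$\Omega((n+d/r)/\eps)$ therefore also holds for the class $\DIC(\lambda)$
of~\cite{HXKL}, for every $\lambda\le1/4$.

\section{Proof of Theorem~\ref{thm:hide}}\label{app:hide}

Fix $k=\lceil4/\gamma\rceil$ and $N=(k+1)^2$. In this appendix, implied
constants depend only on $\gamma$.

\subsection{A Network with Nearly Vanishing Moments}

\begin{lemma}\label{lem:interp}
There are real numbers $c_T$, indexed by the nonempty sets $T\subseteq[N]$, such
that for all $B\subseteq[N]$ and integers $a\ge0$ with $1\le|B|+a\le k$,
\[
\sum_{T\supseteq B}c_T(1-2^{-|T|})^a=\one[B=\emptyset\text{ and }a=1].
\]
\end{lemma}

\begin{proof}
By Hermite interpolation, there is a polynomial $f$ of degree less than $N$ with
$f(2^{-i})=-i$ and $f^{(j)}(2^{-i})=0$ for $0\le i\le k$ and $1\le j\le k$. For
every $T\subseteq[N]$, let $c_T$ be the coefficient of $z^{|T|}$ in $f(z)$,
divided by $\binom N{|T|}$. For $|B|=j$, we have
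\[
\sum_{T\supseteq B}c_Tz^{|T|}=\frac{(N-j)!}{N!}\,z^jf^{(j)}(z).
\]
Now expand $(1-2^{-|T|})^a=\sum_i\binom ai(-1)^i(2^{-i})^{|T|}$. For $j\ge1$,
the sum in the lemma vanishes. For $j=0$, it equals
$\sum_i\binom ai(-1)^i(-i)=\one[a=1]$. The term $T=\emptyset$ can be dropped: it
occurs only for $B=\emptyset$, and then it is zero because $a\ge1$.
\end{proof}

In a DIC network, let $A_x$ be the active set for the single seed $x$. For a
real vector $\nu$ indexed by the nodes, define its \emph{moments} by
\[
\hat\nu(B)=\sum_x\nu_x\Pr[B\subseteq A_x].
\]

\begin{lemma}\label{lem:gadget}
For every sufficiently large integer $b$, there are an acyclic DIC network on a
node set $H\cup\{t\}$ and a vector $\mu$ on these nodes such that:
\begin{enumerate}
\item $s:=|H|$ satisfies $b\le s=O(b)$;
\item $t$ has $N$ incoming edges, each of weight $1/2$, and no outgoing edges;
\item $\mu_t=1$, $\|\mu\|_1=O(1)$, and $|\hat\mu(B)|=O(b^{-k})$ for
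$1\le|B|\le k$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\Lambda=\max\{1,\sum_T|c_T|\}$ and $b\ge4\Lambda$. Call an acyclic network
$Q$ with a vector $\nu$ \emph{$\ell$-hidden} if $\sum_x\nu_x=1$,
$\|\nu\|_1\le2$, and $|\hat\nu(B)|\le\ell$ for $1\le|B|\le k$. A single node
with $\nu=1$ is $1$-hidden.

Given an $\ell$-hidden pair $(Q,\nu)$ and a set $X$ of new nodes, we build a
larger network. Take $N$ further nodes, identified with $[N]$, and join each of
them to each node of $X$ with weight $1/2$. For every nonempty
$T\subseteq[N]$, take a separate copy $Q^T$ of $Q$, and join each of its nodes
to each node of $T$ with weight $1$. Define $\mu$ to be $1$ on $X$, $0$ on
$[N]$, and $-c_T\nu$ on $Q^T$. We claim that
\begin{equation}\label{eq:step}
|\hat\mu(B)|\le\Lambda\ell\qquad\text{for }1\le|B|\le k .
\end{equation}

The nodes of $X$ contribute $1$ to $\hat\mu(B)$ if $B$ is a single node of $X$,
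and $0$ otherwise. A seed in $Q^T$ activates exactly the subset $T$ of $[N]$.
Each node of $X$ is then activated with probability $1-2^{-|T|}$, independently
of the others and of the cascade inside $Q^T$. So $Q^T$ contributes $0$ if $B$
meets another copy, and otherwise contributes
\[
-c_T\,\hat\nu(B\cap Q^T)\,\one[B\cap[N]\subseteq T]\,(1-2^{-|T|})^{|B\cap X|}.
\]
If $B$ meets no copy, then $\hat\nu(\emptyset)=1$ and Lemma~\ref{lem:interp}
give $\hat\mu(B)=0$. If $B$ meets some copy, then at most one contribution is
nonzero, and its absolute value is at most $\Lambda\ell$. This
proves~\eqref{eq:step}.

When $|X|=b$, we have $\sum_x\mu_x\ge b-\Lambda\ge3b/4$ and
$\|\mu\|_1\le b+2\Lambda\le3b/2$. Dividing $\mu$ by its sum therefore yields a
$(2\Lambda\ell/b)$-hidden pair, with at most $2^N|Q|+N+b$ nodes. Starting from a
single node and repeating this $k$ times gives a $(2\Lambda/b)^k$-hidden pair
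whose size is at least $b$ and is $O(b)$. Finally, apply the construction once
more with $X=\{t\}$, without rescaling.
\end{proof}

\subsection{The Information in One Block}

Say that an edge has \emph{rate} $\theta$ if its weight is $1-e^{-\theta}$. Let
$0<\pi\le1/4$ and $\theta_0=\pi/(2s)$. Add a seed $u$ and a node $z$ to the
network of Lemma~\ref{lem:gadget}, with the following edges:
\begin{itemize}
\item $(u,z)$ has weight $\pi$, and $(z,x)$ has rate $1/s$ for each $x\in H$;
\item $(u,x)$ has rate $\theta_x=\theta_0+\tau\mu_x$ for each $x\in H$;
\item $(u,t)$ has rate $\theta_t=\vartheta+\tau$.
\end{itemize}
Here $\vartheta$ is fixed, and $\tau$ is a parameter with
$|\tau|\le\theta_0/(2\|\mu\|_1)$ and $\vartheta+\tau\in[1/2,3/2]$. Thus
$\theta_x\in[\theta_0/2,3\theta_0/2]$ for $x\in H$. We call $H\cup\{z\}$ a
\emph{block}. Lemma~\ref{lem:gadget} controls cascades that enter $H$ at one
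node. The purpose of $z$ is to mask cascades that enter at several nodes.

Let $Y$ consist of the observed active nodes of the block, together with $t$ if
$t$ is active. Let $P_\tau$ be the law of $Y$. Its support does not depend on
$\tau$. A dot denotes the derivative in $\tau$.

\begin{lemma}\label{lem:block}
Suppose that $rs\le1/4$, and let $\rho=b^{-k}+(rs)^k$. Then
\[
\|\dot P_\tau\|_1=O(\pi+\rho)\qquad\text{and}\qquad
\sum_Y\frac{\dot P_\tau(Y)^2}{P_\tau(Y)}=O\Big(s\pi+\frac\rho{\theta_0}\Big).
\]
\end{lemma}

\begin{proof}
Let $I\subseteq H\cup\{t\}$ be the set of nodes that receive a live edge from
$u$, or from $z$ if $z$ is active. Let $\omega\in\{0,1\}$ indicate that $z$ is
active and observed, and let $q$ be the law of $(I,\omega)$. Then
$P_\tau=\cK q$ for a Markov kernel $\cK$ that does not depend on $\tau$.

For a signed measure $f$, let $f^{+x}$ be its image under adding $x$ to the set.
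Conditioning on the edge $(u,x)$ shows that
$\partial q/\partial\theta_x=q^{+x}-q$. Hence
\[
\dot P_\tau=\cK\cL q,\qquad\text{where }
\cL f=\sum_{x\in H\cup\{t\}}\mu_x(f^{+x}-f).
\]
Let $\mathcal E$ be the event that $I\cap H=\emptyset$ and $\omega=0$. Write
$q=q'+q''$, where $q'$ is the restriction of $q$ to $\mathcal E$. The mass of
$q''$ is at most $\pi+\frac32s\theta_0\le2\pi$.

\emph{Pointwise bounds.} Let $\phi_0$ and $\phi_1$ be the laws of $I$ given that
$z$ is inactive and active, respectively. Then
\[
q(I,1)=\pi r\phi_1(I),\qquad q(I,0)=\pi(1-r)\phi_1(I)+(1-\pi)\phi_0(I).
\]
Both laws have the form $e^{-\sum_xa_x}\prod_{x\in I}(e^{a_x}-1)$. For $\phi_0$
the rates are $a_x=\theta_x$, and for $\phi_1$ they are larger by $1/s$ on $H$.
Adding a new node $x$ to $I$ multiplies such a probability by
$e^{a_x}-1\ge a_x$. In particular, for all $(I,\omega)$ and $x\notin I$,
\begin{equation}\label{eq:cmp1}
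q(I,\omega)\le(2/\theta_0)\,q(I\cup\{x\},\omega).
\end{equation}
If $I\cap H\ne\emptyset$, then, because $(e^a-1)/a$ is increasing,
\[
\frac{\phi_0(I)}{\phi_1(I)}
=e\prod_{x\in I\cap H}\frac{e^{\theta_x}-1}{e^{\theta_x+1/s}-1}
\le e\prod_{x\in I\cap H}s\theta_x\le e\pi ,
\]
and so $\frac\pi2\phi_1(I)\le q(I,0)\le4\pi\phi_1(I)$. All rates of $\phi_1$
are at least $1/s$. Therefore, for $(I,\omega)\notin\mathcal E$ and
$x\notin I$,
\begin{equation}\label{eq:cmp2}
q(I,\omega)\le8s\,q(I\cup\{x\},\omega).
\end{equation}
By~\eqref{eq:cmp1} and~\eqref{eq:cmp2}, we have
$(q')^{+x}\le(1+2/\theta_0)q$ and $(q'')^{+x}\le(1+8s)q$. Since $\cK$ preserves
order and $\|\mu\|_1=O(1)$, we obtain the pointwise bounds
\begin{equation}\label{eq:pointwise}
|\cK\cL q'|\le O(1/\theta_0)\,P_\tau,\qquad|\cK\cL q''|\le O(s)\,P_\tau .
\end{equation}

\emph{Bounds in $\ell_1$.} The bound on the mass of $q''$ gives
$\|\cK\cL q''\|_1=O(\pi)$. The measure $q'$ is supported on $(\emptyset,0)$ and
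$(\{t\},0)$. Let $g$ be the image under $\cK\cL$ of a unit mass at
$(\emptyset,0)$. Because $t$ has no outgoing edges, the image of a unit mass at
$(\{t\},0)$ is $g^{+t}$. Thus $\|\cK\cL q'\|_1\le\|g\|_1$.

The signed measure $g$ lives on subsets of $H\cup\{t\}$ and has total mass zero.
For nonempty $B$,
\[
\sum_{Y\supseteq B}g(Y)=r^{|B\cap H|}\hat\mu(B).
\]
Apply M\"obius inversion, and group the sets $B$ by $j=|B\cap H|$. For $j<k$ use
Lemma~\ref{lem:gadget}, and for $j\ge k$ use $|\hat\mu(B)|\le\|\mu\|_1$. Since
$2rs\le1/2$,
\[
\|g\|_1\le\sum_{B\ne\emptyset}2^{|B|}r^{|B\cap H|}|\hat\mu(B)|
\le O(b^{-k})\sum_{j<k}(2rs)^j+O(1)\sum_{j\ge k}(2rs)^j=O(\rho).
\]
This proves the first claim. For the second, note that $|f|\le CP_\tau$ implies
$\sum f^2/P_\tau\le C\|f\|_1$. Apply this to the two measures
in~\eqref{eq:pointwise}, whose sum is $\dot P_\tau$.
\end{proof}

\subsection{The Hard Instances}

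Let $\Phi=\min\{d,\eps^{-1/2},r^{-1/\gamma}\}$. We will choose a large constant
$C$, and then a small constant $c\le1/8$, both depending only on $\gamma$. The
implied constants below do not depend on these choices. We may assume that
$\Phi$ is sufficiently large in terms of $\gamma$, $C$ and $c$, since otherwise
the theorem follows from the bound $\Omega(n/\eps)$ of Theorem~\ref{thm:lower}.

Apply Lemma~\ref{lem:gadget} with $b=\lceil\Phi^{\gamma/2}\rceil$, and set
\[
p=\lfloor n/4\rfloor,\qquad K=\lfloor c\Phi/s^2\rfloor,\qquad
\pi=\frac1{sK},\qquad\eta=C\sqrt\eps .
\]
Then $K=\Omega(c\Phi^{1-\gamma})$ and $\theta_0=1/(2s^2K)\ge1/(2c\Phi)$. Since
$\eta\le C/\Phi$, a small enough $c$ ensures $\eta\le\theta_0/(2\|\mu\|_1)$,
and hence also $K\eta\le1/2$. From $r\le\Phi^{-\gamma}$, we get
$rs=O(\Phi^{-\gamma/2})$ and $\rho=O(\Phi^{-2})$. Lemma~\ref{lem:block} now
gives, for $|\tau|\le\eta$,
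\begin{equation}\label{eq:block}
\|\dot P_\tau\|_1=O\Big(\frac1{sK}\Big),\qquad
\sum_Y\frac{\dot P_\tau(Y)^2}{P_\tau(Y)}=O\Big(\frac1K\Big).
\end{equation}

The graph has sources $u_1,\dots,u_p$, disjoint blocks $H_j\cup\{z_j\}$ for
$j\in[K]$ that all feed into the same hub $t$, and $p$ sinks, each with an edge
of weight $1$ from $t$. For $\sigma\in\{\pm1\}^{p\times K}$, the edges from
$u_i$ into block $j$ are those of $u$ above, with $\tau=\eta\sigma_{ij}$. There
is a single edge $(u_i,t)$, of rate $1+\eta\sum_j\sigma_{ij}\in[1/2,3/2]$.
Since $Ks^2\le cd$, the graph has $2p+1+K(s+1)\le n$ nodes and at most
$pK(s+1)+K(s+2)^2+2p\le m$ edges. We pad it with isolated nodes. The seed set is
\[
S_{ij}=\{u_i\}\cup H_j,\qquad\text{with $(i,j)$ uniform in $[p]\times[K]$.}
\]
We verify the two conditions of Lemma~\ref{lem:assouad}, with $J=pK$.

\paragraph{Neighboring Instances Are Hard to Distinguish.}
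The bit $\sigma_{ij}$ matters only for the seed sets $S_{il}$, $l\in[K]$. If
$l=j$, the edges into $H_j$ are irrelevant. Only the rate of $(u_i,t)$ then
matters, and $\Hel^2=O(\eta^2)$.

If $l\ne j$, consider $Y\sim P_{\eta\sigma_{ij}}$ for block $j$, with
$\vartheta=1+\eta\sum_{j'\ne j}\sigma_{ij'}$. The other blocks receive no edges
from block $j$ or from $t$. The hub is active exactly when $t\in Y$ or another
block activates it. So the incomplete cascade is obtained from $Y$ by a random
map that does not depend on $\sigma_{ij}$. By~\eqref{eq:block},
\[
\Hel(P_{-\eta},P_\eta)\le\int_{-\eta}^\eta
\frac12\Big(\sum_Y\frac{\dot P_\tau(Y)^2}{P_\tau(Y)}\Big)^{1/2}d\tau
=O\Big(\frac\eta{\sqrt K}\Big).
\]
Averaging the squared distances over the $pK$ seed sets gives
$\beta=O(\eta^2/(pK))$.

\paragraph{The Influence Functions Are Separated.}
In the network with one block, let $e^{-\psi(\tau)}$ be the probability that no
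active node of $H$ has a live edge to $t$. It is at least $1-2\pi$, so
$0\le\psi\le4\pi$. The probability
$P_\tau(t\notin Y)=e^{-\vartheta-\tau-\psi(\tau)}$ is $\Omega(1)$, and
by~\eqref{eq:block} its derivative is $O(1/(sK))$. Since $s$ is large, it
follows that $|1+\psi'(\tau)|\le1/(2K)$. We can therefore write
$\psi(\pm\eta)=\psi_0\mp\eta'$, with $|\eta-\eta'|\le\eta/(2K)$.

In the full graph, the blocks act on $t$ independently. Hence
\begin{align*}
-\ln\big(1-F^\sigma_t(S_{ij})\big)
&=1+\eta\sum_l\sigma_{il}+N\ln2+\sum_{l\ne j}\psi(\eta\sigma_{il})\\
&=1+N\ln2+(K-1)\psi_0+\eta'\sigma_{ij}+(\eta-\eta')\sum_l\sigma_{il}.
\end{align*}
For each $i$, this is an affine map from $(\sigma_{ij})_j$ to $\mathbb R^K$. Its
matrix is symmetric, with eigenvalues $\eta'$ and $\eta+(K-1)(\eta-\eta')$, both
at least $\eta/2$. The first line shows that all its values on sign vectors are
$O(1)$. Differences of $F_t$ are therefore at least a constant times the
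differences of these logarithms, and
\[
\sum_{i,j}\big(F_t^\sigma(S_{ij})-F_t^{\sigma'}(S_{ij})\big)^2
=\Omega(\eta^2)\,\Ham(\sigma,\sigma').
\]
Each of the $p=\Omega(n)$ sinks has influence function $F_t$ on these seed sets.
Thus $\alpha=\Omega(\eta^2)=\Omega(C^2\eps)$.

Choose $C$ so that $\alpha\ge20\eps$. Lemma~\ref{lem:assouad} then gives
\[
M_\DIC=\Omega\Big(\frac{pK}{\eta^2}\Big)
=\Omega\Big(\frac c{C^2}\cdot\frac{n\,\Phi^{1-\gamma}}\eps\Big),
\]
which proves Theorem~\ref{thm:hide}. \qed

\end{document}
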